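# ON MULTIVARIATE DISCRETE MOMENT PROBLEMS: MIN AND MAX ALGORITHMS WITH ALL MIXED MOMENTS IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate discrete moment problem (MDMP) asks for bounds on the expectation of a function of a random vector $(X_1,\dots,X_s)$ with a known finite support, given some of its moments. Explicit dual feasible bases of this linear program yield bounds without solving it. Mádi-Nagy [*SIAM J. Optim.*, 19 (2009), pp. 1781–1806] extended the bivariate Min Algorithm, which produces many such bases, to $s$ variables, but kept only the mixed moments of the pairs $(X_1,X_j)$. We remove this restriction. Under sign conditions on the divided differences of the function, we give Min and Max Algorithms that use all moments of total order at most $m$, and further univariate moments, in any dimension. When the prescribed signs agree, each algorithm yields at least $2(1+(s-2)!)^{m-1}$ bases that differ in their mixed part. For Mádi-Nagy's moment set and assumption we recover all of his bases and raise the corresponding number from $2^m$ to at least $\sum_t\binom mt^{s-1}$. Both results follow from one theorem, in which the known mixed moments are supported on the cliques of a chordal graph. For a fixed elimination order and starting corner, a dynamic program finds the best bound that this theorem provides. Its size is polynomial in $s$ and $m$ if the clique size is bounded.

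**Key words.** discrete moment problem, dual feasible basis, multivariate Lagrange interpolation, divided differences, chordal graph, expectation bounds

**AMS subject classifications.** 90C05, 65D05, 62H99

## 1. Introduction.

**1.1. Discrete moment problems.** Suppose that a random variable $X$ takes values in a known finite set and that its first $m$ moments are given. The smallest and largest possible values of $E[f(X)]$ are then the optimum values of a linear program. This problem was studied by Prékopa [11] and by Samuels and Studden [14].

Prékopa proved the following. If all divided differences of $f$ of order $m+1$ are positive (negative), then the dual feasible bases of the minimization problem are exactly the $(m+1)$-element subsets $K$ of the support for which $\prod_{y\in K}(x-y)$ is nonnegative (nonpositive) on the support. The description involves only the order of the support points. Each such basis gives a bound, and it can also start the dual method on a problem whose matrix is badly conditioned.

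**1.2. The multivariate problem.** The MDMP is due to Prékopa [12], [13]. Let $X=(X_1,\dots,X_s)$, $s\ge2$, take values in $Z=Z_1\times\dots\times Z_s$, where $Z_j\subset\mathbb R$ has $n_j+1$ elements. Assume that the moments $\mu_\alpha=E[X^\alpha]$ are known for the multi-indices $\alpha$ in a set $H$. The problem is

$$
\min(\max)\ \sum_{z\in Z}f(z)p_z\quad\text{subject to}\quad \sum_{z\in Z}z^\alpha p_z=\mu_\alpha\ \ (\alpha\in H),\qquad p\ge0. \tag{1.1}
$$

Throughout, $1\le m\le m_j\le n_j$. We write $|\alpha|$ for the total order of $\alpha$ and $e_j$ for the $j$th unit vector. For a graph $G$ on $\{1,\dots,s\}$ we consider

$$
H=\{\alpha:\ |\alpha|\le m,\ \operatorname{supp}\alpha\text{ is a clique of }G\}\ \cup\ \{ke_j:\ k\le m_j,\ 1\le j\le s\}. \tag{1.2}
$$

If $G$ is complete, all moments of total order at most $m$ are known. This case was treated by Mádi-Nagy and Prékopa [9], following [13]. For $s=2$ their Min and Max Algorithms give a large family of dual feasible bases. For $s\ge3$ their constructions list all the supports increasingly or all decreasingly. Mádi-Nagy [8] pointed out that a large family was available only for $s=2$, and he obtained one for every $s$ by giving up most of the mixed moments. His main result [8, Theorem 4.2] concerns the case where $G$ is a star. To our knowledge, no large family has since been found for the complete graph with $s\ge3$ and general $m$.

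We prove a theorem that covers both graphs, and every chordal graph, under the sign conditions of Assumption 1 below (Theorem 4.1). For the star these conditions follow from those of [8]. In the next two statements the signs in the assumption are taken to be equal, and bases are counted only if they differ in their mixed part, as defined in section 4.

- For the complete graph we obtain Min and Max Algorithms in every dimension. Each gives at least $2(1+(s-2)!)^{m-1}$ bases, whereas the constructions of [9] give at most two for $s\ge3$.
- For the star we obtain all bases of [8], and the count rises from $2^m$ to at least $\sum_{t=0}^m\binom mt^{s-1}$.

None of these bases is redundant: each gives the sharp bound on an open set of moment vectors. In [8] the best bound is found by enumerating the orders of the supports. For the star, a dynamic program with $O(sm^4)$ states, together with $O(s)$ univariate problems, gives a bound at least as good as that of every basis in our larger family (Theorem 4.4). We do not describe all dual feasible bases of (1.1), and our bounds need not be sharp for given moments.

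The earlier algorithms fix one order of each set $Z_j$ and use it in every Newton product. We let the position of a factor in the product decide whether its node is taken from the bottom or the top of the support. The order of $Z_j$ then varies from product to product. The order of the variables may change from one factor to the next as well.

Several ingredients have predecessors. The three-part remainder and the treatment of the extra univariate moments follow [8], [9], and the separate optimization of the univariate parts follows [7]. Recursive Newton formulas in several variables are well known [3], [5]. For $m=1$ our expansion is the telescoping sum behind Edmonds's greedy algorithm [2]. The closest higher order analogue that we know is due to Grabisch and Miranda [4], who construct $k$-additive majorants of $(k+1)$-monotone set functions from orders; there each variable takes two values. Trees and chordal graphs were used for Bonferroni-type inequalities by Hunter [6] and Dohmen [1]. Factors that depend on their position in an ordered monomial also appear in commutative algebra [10].

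Section 2 fixes the notation and the assumption. Section 3 proves the interpolation theorems, and section 4 derives the bases and bounds. Section 5 contains two examples.

## 2. The MDMP and one-sided Lagrange interpolation.

For a finite set $K\subset\mathbb R$ put $\omega_K(x)=\prod_{y\in K}(x-y)$. Let $I_K\varphi$ be the Lagrange polynomial of a univariate function $\varphi$ on $K$, and let $[K;\varphi]$ be its divided difference. Then

$$
\varphi(x)-I_K\varphi(x)=\omega_K(x)\,[K\cup\{x\};\varphi]. \tag{2.1}
$$

For nonempty sets $Y_j\subset Z_j$, the divided difference $[Y_1;\dots;Y_s;f]$ is formed in one variable after another. Its *order* is $(|Y_1|-1,\dots,|Y_s|-1)$. A multi-index is *mixed* if at least two of its components are positive. In (2.1), and in similar products below, a term is understood to be zero whenever its polynomial factor vanishes. Repeated nodes therefore never occur.

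*Assumption* 1. There are signs $\delta,\varepsilon_1,\dots,\varepsilon_s\in\{+1,-1\}$ such that

(a) the divided differences of $\varepsilon_jf$ of order $(m_j+1)e_j$ are nonnegative, $j=1,\dots,s$;

(b) the divided differences of $\delta f$ of order $\beta$ are nonnegative whenever $\beta$ is mixed, $|\beta|=m+1$, and $\operatorname{supp}\beta$ is a clique;

(c) the divided differences of $f$ of order $e_h+e_i$ are nonnegative whenever $h\ne i$ are not adjacent in $G$.

Condition (a) is void if $m_j=n_j$. For the star and all signs $+1$, Assumption 1 follows from the assumption of [8]. For the complete graph (c) is void, so $-f$ satisfies the assumption with the opposite signs. In that case every result on the minimization problem, applied to $-f$, is a result on the maximization problem.

As in [8], a polynomial is of *$H$-type* if it is a linear combination of the monomials $z^\alpha$, $\alpha\in H$. We identify the columns of (1.1) with the points of $Z$. The following lemma is standard; compare [8, section 2].

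LEMMA 2.1. *If $L$ is of $H$-type and $L\le f$ on $Z$, then $E[L(X)]$ is determined by the given moments and is a lower bound for (1.1).*

*Let $U\subset Z$ have $|H|$ points, and suppose that every function on $U$ is the restriction of an $H$-type polynomial. Then $U$ is a basis. It is dual feasible in the minimization problem if and only if the $H$-type polynomial that agrees with $f$ on $U$ is at most $f$ on $Z$.*

*Proof.* The first assertion is weak duality. The square matrix $(z^\alpha)_{z\in U,\alpha\in H}$ is onto, hence nonsingular. The coefficients of the interpolating polynomial form the dual vector of this basis, and the reduced cost of a column $z$ is the interpolation error at $z$. $\square$

## 3. Theorems on multivariate Lagrange interpolation.

From now on $G$ is chordal. This means that the indices have an *elimination order*, in which the later neighbors of each index are pairwise adjacent. The word "vertex" will refer to the following tree and not to $G$.

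DEFINITION 3.1. *A scheme $S$ is a rooted tree whose vertices are sequences $\sigma=(j_1,\dots,j_k)$ of indices, of depth $k\le m+1$. The vertices of depth $m+1$ are leaves, and the others are inner. Each vertex carries a set $F(\sigma)$ of free indices, sets $A_j(\sigma)\subset Z_j$, and a frozen value $u_j(\sigma)$ for each $j\notin F(\sigma)$. At the root all indices are free and all $A_j$ are empty. At every inner vertex we choose*

(i) *for each free $j$, a value $u_j(\sigma)$ that is the minimum or the maximum of $Z_j\setminus A_j(\sigma)$;*

(ii) *a linear order of $F(\sigma)$.*

*The children of $\sigma$ are the sequences $\sigma j$, $j\in F(\sigma)$. The set $F(\sigma j)$ consists of $j$ and its later neighbors in $F(\sigma)$. We put $A_j(\sigma j)=A_j(\sigma)\cup\{u_j(\sigma)\}$, leave the other sets $A_i$ unchanged, and put $u_i(\sigma j)=u_i(\sigma)$ for $i\notin F(\sigma j)$.*

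*There are three restrictions. The order at the root is an elimination order. In the point $a$ chosen at the root, the coordinates of two nonadjacent indices are both minima or both maxima. At the vertex $j^m=(j,\dots,j)$ of depth $m$, the index $j$ comes last.*

The choice in (i) is possible because $m\le n_j$. Every inner vertex thus has a point $u(\sigma)\in Z$, and $u_j(\sigma)\notin A_j(\sigma)$ for all $j$. Let $U_S$ be the set of these points. Below the root, $F(\sigma)$ is a clique. We write $F(j)$ for the free set of the vertex $(j)$, and we call the subtree rooted there *branch* $j$. Put

$$
\alpha(\sigma)=(|A_1(\sigma)|,\dots,|A_s(\sigma)|),\qquad q_\sigma(z)=\prod_{j=1}^s\omega_{A_j(\sigma)}(z_j).
$$

The map $\sigma\mapsto\alpha(\sigma)$ is a bijection from the vertices onto the multi-indices of total order at most $m+1$ whose support is a clique. Indeed, given such an $\alpha$, the index $j_1$ must be the first element of $\operatorname{supp}\alpha$ in the order at the root. The support then lies in $F(j_1)$, and we continue with $\alpha-e_{j_1}$. Consequently the $q_\sigma$ with $\sigma$ inner form a basis of the $H_0$-type polynomials, where $H_0=\{\alpha\in H:|\alpha|\le m\}$.

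The orders chosen at depth $m$ affect neither the points $u(\sigma)$ nor the products $q_\sigma$. The third restriction is therefore only a normalization.

Let $t(\sigma)$ be the number of elements of the sets $A_j(\sigma)$ that were chosen as maxima. If $q_\sigma(z)\ne0$, then $z_j\notin A_j(\sigma)$ for every $j$. A factor of $q_\sigma(z)$ is then positive if its node was chosen as a minimum and negative if it was chosen as a maximum. Hence

$$
(-1)^{t(\sigma)}q_\sigma\ge0\quad\text{on }Z. \tag{3.1}
$$

The leaves $j^{m+1}$ are called *pure* and the other leaves *mixed*. The *mixed products* of $S$ are the $q_\tau$ of the mixed leaves, together with the products $(z_h-a_h)(z_i-a_i)$ for nonadjacent $h\ne i$. We also put

$$
W_j=A_j(j^{m+1}),\qquad \Lambda_j=\{z\in Z:\ z_i=u_i(j^m)\text{ for all }i\ne j\},
$$

and we let $\varphi_j$ be the restriction of $f$ to the line $\Lambda_j$, regarded as a function of $z_j$.

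Let $g_\sigma(z)=[Y_1;\dots;Y_s;f]$, where $Y_j=A_j(\sigma)\cup\{z_j\}$ for free $j$ and $Y_j=A_j(\sigma)\cup\{u_j(\sigma)\}$ otherwise. This is a divided difference of order $\alpha(\sigma)$. For inner $\sigma$ put $c_\sigma=g_\sigma(u(\sigma))$. Given sets $K_j\subset Z_j$ with $|K_j|=m_j+1$, define

$$
P_Sf=\sum_{\sigma\text{ inner}}c_\sigma q_\sigma,\qquad
L(z)=P_Sf(z)+\sum_{j=1}^s\bigl(I_{K_j}\varphi_j-I_{W_j}\varphi_j\bigr)(z_j). \tag{3.2}
$$

The polynomial $L$ is of $H$-type.

THEOREM 3.2. *For every function $f$ on $Z$,*

$$
f=P_Sf+\sum_{\tau\text{ leaf}}q_\tau g_\tau+R_3=L+R_1+R_2+R_3, \tag{3.3}
$$

*where*

$$
R_1=\sum_{j=1}^s\omega_{K_j}(z_j)\,[K_j\cup\{z_j\};\varphi_j],\qquad
R_2=\sum_{\tau\text{ mixed leaf}}q_\tau g_\tau,
$$

$$
R_3=\sum_{\{h,i\}\text{ nonadjacent}}(z_h-a_h)(z_i-a_i)\,d_{hi}(z),
$$

*and $d_{hi}(z)$ is a divided difference of $f$ of order $e_h+e_i$.*

*Proof.* For a set $D$ of indices, let $f_D(z)$ be the value of $f$ after the coordinates of $z$ outside $D$ have been replaced by those of $a$. Let $D_j$ consist of $j$ and the indices after it in the order at the root. Then

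$$
f-f(a)=\sum_j\bigl(f_{D_j}-f_{D_j\setminus\{j\}}\bigr),\qquad
q_{(j)}g_{(j)}=f_{F(j)}-f_{F(j)\setminus\{j\}}.
$$

We pass from the $j$th summand on the left to the expression on the right by replacing $z_i$ with $a_i$ for $i\in D_j\setminus F(j)$, one index at a time. These $i$ are the later nonneighbors of $j$. Each replacement subtracts $(z_j-a_j)(z_i-a_i)$ times a divided difference of order $e_j+e_i$. Therefore

$$
f=f(a)+\sum_jq_{(j)}g_{(j)}+R_3. \tag{3.4}
$$

Now let $\sigma$ be an inner vertex other than the root. We claim that

$$
q_\sigma g_\sigma=c_\sigma q_\sigma+\sum_{j\in F(\sigma)}q_{\sigma j}g_{\sigma j}. \tag{3.5}
$$

If $q_\sigma(z)=0$, all terms vanish. Otherwise, replace the free coordinates $z_j$ by $u_j(\sigma)$ one at a time, in the order chosen at $\sigma$. Since $F(\sigma)$ is a clique, the coordinates already replaced when we reach $j$ are exactly those that become frozen at $\sigma j$. By the recursion for divided differences, replacing $z_j$ subtracts $(z_j-u_j(\sigma))g_{\sigma j}(z)$ from $g_\sigma$. At the end $c_\sigma$ remains. Multiplication by $q_\sigma(z)$ gives (3.5).

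Repeated substitution of (3.5) into (3.4) proves the first equality in (3.3). At the pure leaf $\tau=j^{m+1}$ only $j$ is free, and $A_i(\tau)$ is empty for $i\ne j$. By (2.1),

$$
q_\tau g_\tau=\varphi_j-I_{W_j}\varphi_j=\bigl(I_{K_j}\varphi_j-I_{W_j}\varphi_j\bigr)+\omega_{K_j}(z_j)\,[K_j\cup\{z_j\};\varphi_j].
$$

This proves the second equality. $\square$

The polynomial $P_Sf$ need not interpolate $f$. The next definition gives a condition under which it does.

DEFINITION 3.3. *A scheme is coherent if $q_\tau$ vanishes on $U_S$ for every leaf $\tau$.*

Let $V$ be the set of common zeros in $Z$ of the mixed products. Let $N_j$ be the set of values $x$ such that $z_j-x$ divides some mixed product.

THEOREM 3.4. *Let $S$ be coherent. Then $N_j\subset W_j$ for all $j$. If $N_j\subset K_j$ for all $j$, then the set*

$$
U=V\cap(K_1\times\dots\times K_s) \tag{3.6}
$$

*is a basis of (1.1), and for every $f$ the polynomial $L$ of (3.2) is the $H$-type Lagrange polynomial of $f$ on $U$.*

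*Proof.* Consider a point $z\in Z$ for which $\{j:z_j\ne a_j\}$ is a clique. All points of $V$ and of $U_S$ have this property. We assign to $z$ a walk from the root. At an inner vertex $\sigma$ the walk stops if $z=u(\sigma)$. Otherwise it moves to $\sigma j$, where $j$ is the first free index with $z_j\ne u_j(\sigma)$. By induction, at every visited vertex $\sigma$ the point $z$ agrees with the frozen values and $q_\sigma(z)\ne0$. The clique property is used in the first step.

The walk of $u(\sigma)$ stops at $\sigma$. To see this, let $\rho$ and $\rho j$ lie on the path to $\sigma$. Then $u(\sigma)$ agrees with $u(\rho)$ at the indices before $j$, and it differs at $j$ because $u_j(\rho)\in A_j(\sigma)$. The points $u(\sigma)$ are therefore distinct, and $|U_S|=|H_0|$.

By coherence and (3.3), $P_Sf=f$ on $U_S$ for every $f$. Thus $P_Sf$ is the unique $H_0$-type Lagrange polynomial on $U_S$, and each coefficient $c_\sigma$ depends only on the values of $f$ on $U_S$. For $\sigma=j^m$ we have $c_\sigma=[W_j;\varphi_j]$. This is a combination, with nonzero weights, of the values of $f$ at the $m+1$ points of $\Lambda_j$ with $z_j\in W_j$. Hence these points lie in $U_S$. Every mixed product vanishes at them and has degree at most $m$ in $z_j$. It follows that $\Lambda_j\subset V$.

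Since $\omega_{W_j}(z_j)$ is the product of a leaf, the $j$th coordinate of every point of $U_S$ lies in $W_j$. Every element of $N_j$ is such a coordinate, so $N_j\subset W_j$.

If $z\in V\setminus U_S$, its walk ends at a leaf $\tau$ with $q_\tau(z)\ne0$. This leaf must be pure, say $\tau=j^{m+1}$, and then $z\in\Lambda_j$ and $z_j\notin W_j$. Consequently

$$
V=U_S\ \cup\ \bigcup_{j=1}^s\{z\in\Lambda_j:\ z_j\notin W_j\}. \tag{3.7}
$$

The union is disjoint, because a point of the $j$th set has $z_i\in W_i$ exactly for $i\ne j$. If $K_j\supset W_j$ for all $j$, then (3.7) gives

$$
|U|=|H_0|+\sum_j(m_j-m)=|H|.
$$

In general, choose sets $K_j'\supset W_j$ of size $m_j+1$. For each $j$ choose a permutation of $Z_j$ that fixes $N_j$ pointwise and carries $K'_j$ onto $K_j$. These permutations preserve $V$, so again $|U|=|H|$.

Finally, $R_1$, $R_2$, and $R_3$ vanish on $U$ for every $f$. Theorem 3.2 and Lemma 2.1 complete the proof. $\square$

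It remains to construct coherent schemes. We call the minimum of a set its $(+1)$-*end* and the maximum its $(-1)$-*end*. Suppose that $a$ consists of the $w_0$-ends of the sets $Z_j$.

A branch is *uniform*, with signs $w_1,\dots,w_m$ and orders $\pi_1,\dots,\pi_{m-1}$ of the indices, if two conditions hold at each of its inner vertices. If the vertex has depth $k$, every value chosen in (i) is the $w_k$-end. If $k<m$, the order in (ii) is induced by $\pi_k$.

The product of a leaf $\tau$ in a uniform branch $j$ is obtained by dealing out the signs. Start with the multi-index $\alpha(\tau)$, give $w_0$ to $j$, and subtract $e_j$. For $k=1,\dots,m$, give $w_k$ to the $\pi_k$-first index in the support of what remains, and subtract its unit vector. For $k=m$ only one index remains. If the index $i$ receives $b$ positive and $t$ negative signs, then $A_i(\tau)$ consists of the $b$ smallest and the $t$ largest elements of $Z_i$.

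THEOREM 3.5. *Let $a$ consist of $w_0$-ends, and let all branches be uniform. Suppose that for every pair of adjacent indices $i,j$, with $i$ before $j$ at the root, one of the following holds.*

(E1) *$F(j)\subset F(i)$, and branches $i$ and $j$ have the same signs and orders.*

(E2) *$F(i)\cap F(j)=\{j\}$, and the two branches have equally many negative signs. Moreover, either $F(j)=\{j\}$, or branch $j$ has $w_m=w_0$ and has $j$ first in all its orders $\pi_k$.*

*Then the scheme is coherent.*

*Proof.* We use induction on $m$, for all graphs and supports at once.

Regard branch $i$ as a scheme of order $m-1$ for the complete graph on $F(i)$, with $Z_i$ replaced by $Z_i\setminus\{a_i\}$. Write $q'_\gamma$ for its leaf products, where $|\gamma|=m$. All its edges satisfy (E1), so the induction hypothesis gives

$$
q'_\gamma(u(\sigma))=0\quad\text{for every inner vertex }\sigma\text{ of branch }i. \tag{3.8}
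$$

For $m=1$ this is immediate, since the $q'_\gamma$ are then the factors $z_h-u_h((i))$.

Let $\tau$ be a leaf of branch $j$, and put $\gamma=\alpha(\tau)-e_j$. As $z_j-a_j$ divides $q_\tau$, the product vanishes at $a$. Let $z$ be the point of an inner vertex of branch $i$. If $j\notin F(i)$, then $z_j=a_j$ and $q_\tau(z)=0$. If $j=i$, then $q_\tau=(z_i-a_i)q'_\gamma$, and (3.8) applies. In the remaining case $j$ is a later neighbor of $i$.

Suppose that (E1) holds. The support of $\gamma$ lies in $F(j)\subset F(i)\setminus\{i\}$. The signs $w_1,\dots,w_m$ are dealt to the same indices in $q'_\gamma$ as in $q_\tau$, because the dealing depends only on $\gamma$ and the orders. The only difference is that $j$ also receives $w_0$ in $q_\tau$. Hence $q'_\gamma$ divides $q_\tau$, and (3.8) gives $q_\tau(z)=0$.

Suppose that (E2) holds. Let both branches have $b$ positive and $t$ negative signs among $w_1,\dots,w_m$. The coordinate $z_j$ was chosen inside branch $i$, so it is one of the $b$ smallest or the $t$ largest elements of $Z_j$. All of these belong to $W_j$, which settles the pure leaf $\tau=j^{m+1}$. If $\tau$ is mixed, then $F(j)\ne\{j\}$, and the last sign $w_m=w_0$ of branch $j$ goes to an index $h\in F(j)\setminus\{j\}$. Thus $z_h-a_h$ divides $q_\tau$. Since $h\notin F(i)$, we have $z_h=a_h$. $\square$

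Every chordal graph also has the two coherent schemes in which all chosen values are minima, or all are maxima. In these schemes $q_\tau(u(\sigma))\ne0$ would require $\alpha(\sigma)\ge\alpha(\tau)$ componentwise, which is impossible. For the complete graph they give the bases of [9] mentioned in the introduction.

## 4. Bounds for the MDMP with the set $H$ (1.2).

The following theorem is our main result.

THEOREM 4.1. *Let $G$ be chordal, and let $f$ satisfy Assumption 1. Let $S$ be a scheme with $(-1)^{t(\tau)}=\delta$ for every mixed leaf $\tau$. Let $K_j\subset Z_j$ satisfy*

$$
|K_j|=m_j+1,\qquad \varepsilon_j\,\omega_{K_j}\ge0\ \text{ on }Z_j,\qquad j=1,\dots,s. \tag{4.1}
$$

*Then the polynomial (3.2) satisfies $L\le f$ on $Z$, and*

$$
E[f(X)]\ge E[L(X)]. \tag{4.2}
$$

*If, in addition, $S$ is coherent and $K_j\supset N_j$ for all $j$, then the set $U$ of (3.6) is a dual feasible basis of the minimization problem (1.1), with Lagrange polynomial $L$. If this basis is primal feasible as well, then (4.2) is sharp.*

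*Proof.* We examine the remainders in Theorem 3.2. The terms of $R_1$ are nonnegative by (4.1) and Assumption 1(a). The terms of $R_2$ are nonnegative by (3.1) and Assumption 1(b). For nonadjacent $h,i$, the coordinates $a_h$ and $a_i$ are both minima or both maxima, so $(z_h-a_h)(z_i-a_i)\ge0$. By Assumption 1(c), $R_3\ge0$. Hence $L\le f$. The remaining assertions follow from Lemma 2.1, Theorem 3.4, and linear programming duality. $\square$

Theorems 3.5 and 4.1 lead to the following procedure.

**Min Algorithm.**

*Step* 0. Choose an elimination order $\pi_0$ and a sign $w_0$. Let $a$ consist of the $w_0$-ends of the sets $Z_j$.

*Step* 1. For each branch choose signs $w_1,\dots,w_m$ with $w_0w_1\cdots w_m=\delta$, and orders $\pi_1,\dots,\pi_{m-1}$, so that every edge satisfies (E1) or (E2). In particular, the following choices are allowed.

- If $G$ is complete, take any common signs with this product and any common orders.
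- If $G$ is a star with center 1, put 1 last in all orders. Choose the signs of the branches independently, with a common number of negative signs.
- If $G$ is any tree and $m\ge2$, put $j$ first in the orders of branch $j$. Choose the signs independently, with $w_m=w_0$ and a common number of negative signs.

*Step* 2. Choose sets $K_j\supset N_j$ that satisfy (4.1).

*Step* 3. Return the set $U$ of (3.6) and the bound $E[L(X)]$.

For the complete graph, the **Max Algorithm** is the Min Algorithm applied to $-f$, with the signs $-\delta$ and $-\varepsilon_j$.

Step 2 is always possible if $\varepsilon_j=\delta$ or $m_j>m$ for each $j$. Indeed, we can enlarge $W_j$ by successive ends of the remaining set so that the number of maxima has the required parity. When $K_j\supset W_j$, formula (3.7) lists the points of $U$ explicitly.

THEOREM 4.2. *Under Assumption 1, every set returned by the Min Algorithm is a dual feasible basis of the minimization problem (1.1). If $G$ is the star with center 1 and $\delta=\varepsilon_1=\dots=\varepsilon_s=1$, then every basis of [8, Theorem 4.2] is among them.*

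*Proof.* The first assertion follows from Theorems 3.5 and 4.1.

For the second, we recall the bases of [8]. The nodes $z_{10},\dots,z_{1(m-1)}$ are successive ends of $Z_1$, with arbitrary signs $\lambda_0,\dots,\lambda_{m-1}$. For $j\ge2$, the nodes $z_{j0},\dots,z_{j(m-1)}$ are successive ends of $Z_j$ with signs $w_0,\lambda_{m-1},\dots,\lambda_1$, where $w_0=\lambda_0\cdots\lambda_{m-1}$. On each axis these $m$ nodes are completed to a set $K_j$ satisfying (4.1). The basis has $|H|$ points. It consists of the points of the sets $K_j$ on the axes through $(z_{10},\dots,z_{s0})$, and of the points with subscripts $(i_1,0,\dots,0,i_j,0,\dots,0)$, where $i_1,i_j\ge1$ and $i_1+i_j\le m$.

In Step 1 give every branch the signs $w_k=\lambda_{m-k}$. The products of the mixed leaves are then

$$
\prod_{k=0}^{b-1}(z_j-z_{jk})\prod_{k=0}^{m-b}(z_1-z_{1k}),\qquad 1\le b\le m,\quad j\ge2.
$$

The other mixed products are $(z_h-z_{h0})(z_i-z_{i0})$, $2\le h<i$. Hence $N_j=\{z_{j0},\dots,z_{j(m-1)}\}\subset K_j$. All mixed products vanish on the basis of [8], so that basis is contained in $U$. Both sets have $|H|$ points. $\square$

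We call the family of mixed products the *mixed part* of a basis. It is determined by $U$. Indeed, a mixed product with leading monomial $z^\beta$ vanishes on $U$, and its other monomials have exponents in $H$. It therefore equals $z^\beta$ minus the Lagrange polynomial of $z^\beta$ on $U$. The algorithm of [8] gives $2^m$ mixed parts, one for each choice of the $\lambda_k$.

THEOREM 4.3. *Let Assumption 1 hold with $\varepsilon_1=\dots=\varepsilon_s=\delta$. The number of different mixed parts of the bases returned by the Min Algorithm is at least*

$$
2\bigl(1+(s-2)!\bigr)^{m-1}\ \text{ if $G$ is complete},\qquad
\sum_{t=0}^m\binom mt^{s-1}\ \text{ if $G$ is a star}.
$$

*For the complete graph the same bound holds for the Max Algorithm.*

*Proof.* A proper subset of $Z_j$ that consists of the $b$ smallest and the $t$ largest elements determines $b$ and $t$. Thus the product of a mixed leaf shows how many signs of each kind every index has received.

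Let $G$ be complete. Choose $w_0,\dots,w_{m-1}$ freely, and let $w_m$ be determined by $\delta$. Put 1 first and $s$ last in every order. If $0\le k\le m-2$ and $w_k\ne w_{k+1}$, arrange the other $s-2$ indices arbitrarily in $\pi_k$. In all other orders arrange them increasingly. There are $2(1+(s-2)!)^{m-1}$ such choices.

These choices can be recovered from the mixed part. In the leaf with multi-index $ke_1+(m+1-k)e_s$, $1\le k\le m$, the index 1 receives $w_0,\dots,w_{k-1}$. This determines the signs. Next let $h\ne i$ be two of the other indices, and consider the leaf with multi-index

$$
ke_1+e_h+e_i+(m-1-k)e_s.
$$

The index that comes earlier in $\pi_k$ receives $w_k$, and the other receives $w_{k+1}$. If these signs differ, the product shows which index is earlier. This determines $\pi_k$.

Let $G$ be the star with center 1. Fix $t$ and put $w_0=\delta(-1)^t$. Each branch $j\ge2$ may use any of the $\binom mt$ sequences with $t$ negative signs. In the leaf with multi-index $ke_j+(m+1-k)e_1$, the index $j$ receives the first $k$ signs. So the mixed part determines all these sequences.

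In both cases Step 2 is possible because $\varepsilon_j=\delta$. $\square$

None of the bases is redundant. Suppose that the moments come from a distribution whose support is exactly $U$. Such moment vectors form an open subset of the hyperplane $\mu_0=1$. On this set (4.2) is an equality. Any $H$-type polynomial below $f$ that gives the same bound must agree with $f$ on $U$, and hence equals $L$.

Moreover, different bases have different Lagrange polynomials for all $f$ outside finitely many proper subspaces. These subspaces do not cover the functions that satisfy Assumption 1, since those functions form a cone with nonempty interior. An interior point is the sum of the monomials $z^\beta$, taken with the prescribed signs, over the pairwise incomparable orders $\beta$ in the assumption.

We turn to the choice of the best bound. For this purpose we admit all schemes and all sets $K_j$ of the first part of Theorem 4.1. The result is a dual feasible solution that need not be basic.

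THEOREM 4.4. *Let $G$ be chordal with cliques of at most $r$ elements, and let Assumption 1 hold. Fix the order and the point $a$ at the root. The largest bound (4.2) over all schemes with this root and all sets $K_j$ allowed in Theorem 4.1 can be computed by a recursion with at most*

$$
s\,3^r\binom{m+1+2r}{2r}
$$

*states and at most $2r$ alternatives in each state, after solving at most $s2^{r-1}$ univariate discrete moment problems.*

*Proof.* Let $v_j(\varphi_j)$ be the maximum of $E[I_K\varphi_j(X_j)]$ over the sets $K$ that satisfy (4.1). This is the minimum of the univariate problem for $\varphi_j$ with $m_j$ moments. If $m_j=n_j$ the claim is trivial. Otherwise it follows from Prékopa's theorem in section 1.1, on adding $\eta\varepsilon_jx^{m_j+1}$ to $\varphi_j$ and letting $\eta\downarrow0$. The line $\Lambda_j$ is determined by choosing an end of $Z_i$ for each $i\in F(j)\setminus\{j\}$. Hence at most $s2^{r-1}$ of these values are needed.

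With the best sets $K_j$, the bound equals $f(a)+\sum_\sigma\kappa(\sigma)$, where the sum runs over the inner vertices other than the root. Here $\kappa(\sigma)=c_\sigma E[q_\sigma(X)]$, with the additional term

$$
v_j(\varphi_j)-E[I_{W_j}\varphi_j(X_j)]\qquad\text{if }\sigma=j^m.
$$

The number $\kappa(\sigma)$ depends only on the sets $A_i(\sigma)$ and the point $u(\sigma)$. The branches can therefore be optimized separately.

A state $x$ of branch $j$ records, for each $i\in F(j)$, the numbers $b_i$ and $t_i$ of minima and maxima in $A_i$. It also records whether $i$ is free, frozen at the minimum of $Z_i\setminus A_i$, or frozen at its maximum. Since $\sum_i(b_i+t_i)\le m+1$, the number of states is as claimed. We define a value $\Phi(x)$ in three cases.

- If $\sum_i(b_i+t_i)=m+1$, put $\Phi(x)=-\infty$ when the leaf is mixed and $(-1)^{\sum_it_i}\ne\delta$. Otherwise put $\Phi(x)=0$.
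- If the sum is at most $m$ and no index is free, then the state specifies the sets $A_i$ and a point $u$. Let $\Phi(x)$ be the corresponding value of $\kappa$.
- In the remaining case put
$$
\Phi(x)=\max_{i,\,y}\ \bigl\{\Phi(x\text{ with }i\text{ frozen at }y)+\Phi(x\text{ with }y\text{ added to }A_i)\bigr\},
$$
where $i$ is free and $y$ is an end of $Z_i\setminus A_i$.

The pair $(i,y)$ is the choice of the next index in the order at the current vertex, together with its value $u_i$. The second summand accounts for the subtree of the corresponding child. The first accounts for the later children and for the vertex itself. By induction, $\Phi$ at the initial state of branch $j$ is the best total of $\kappa$ in that branch. The recursion ignores the third restriction of Definition 3.1, which affects neither $\kappa$ nor the signs of the leaves. $\square$

For the star we have $r=2$. With the center last, the order of the other indices at the root does not affect the bound, and the Min Algorithm has two choices of $a$. Thus $O(sm^4)$ states and $O(s)$ univariate problems give a bound at least as good as that of every basis in the star case of Step 1. This includes every basis of [8].

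The results also apply to binomial moments, since for $Z_j=\{0,\dots,n_j\}$ the products $\prod_j\binom{z_j}{\alpha_j}$, $\alpha\in H$, span the $H$-type polynomials. Let $X_j$ count the events that occur in the $j$th group of a collection of events, and let $f$ be the indicator of the origin. Every divided difference of $f$ of order $\beta$ is zero or has the sign $(-1)^{|\beta|}$. Hence Assumption 1 holds with $\delta=(-1)^{m+1}$ and $\varepsilon_j=(-1)^{m_j+1}$. Theorem 4.1 then gives upper bounds on the probability $1-E[f(X)]$ of the union for all $m$ and $m_j$. In [8] these orders are required to be odd.

## 5. Numerical examples.

Both examples can be checked by hand. Their distributions are supported on new bases, so they show strict improvement and are not meant to represent typical data. We take

$$
s=3,\qquad m=m_j=2,\qquad Z_j=K_j=\{0,1,2\},\qquad f(z)=(z_1+z_2+z_3)^3.
$$

Assumption 1 holds with all signs $+1$, and $R_1=0$. For a mixed leaf, $g_\tau=6$ if $\alpha(\tau)=(1,1,1)$, and $g_\tau=3$ otherwise. For a star, write $x$ for the coordinate of the center and $y,y'$ for the other two. Then

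$$
R_3=\begin{cases}3yy'(2x+y+y')&\text{if }a=(0,0,0),\\[2pt] 3(2-y)(2-y')(2x+y+y'+4)&\text{if }a=(2,2,2).\end{cases} \tag{5.1}
$$

*Example* 5.1. Let $G$ be complete. Take the signs $(w_0,w_1,w_2)=(-,+,-)$ and the natural order at every depth. The mixed products are

$$
z_i(z_i-2)(z_j-2)\quad(i\ne j),\qquad (z_1-2)\,z_2\,(z_3-2).
$$

The basis consists of $(1,2,2)$, $(2,1,2)$, $(2,2,1)$, and the seven corners of the cube other than $(0,2,0)$. Let $X$ be uniform on these ten points. Our bound is then the sharp value $E[f(X)]=79.9$.

The basis of [9] has the error

$$
3\sum_{i\ne j}E[X_i(X_i-1)X_j]+6E[X_1X_2X_3]=37.2.
$$

For the bases of [8], formula (5.1) gives $E[R_3]=30$ if $a=(0,0,0)$. If $a=(2,2,2)$, it gives $14.4$, $4.8$, and $14.4$ for the centers 1, 2, and 3. In the latter case the signs $(-,+,-)$ make $R_2$ vanish on the support. The results are as follows.

| Method | Lower bound |
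|---|---|
| Increasing order, as in [9] | 42.7 |
| Best basis of [8], center $X_1$ | 65.5 |
| Best basis of [8], best center | 75.1 |
| Min Algorithm of section 4 | 79.9 (sharp) |

*Example* 5.2. Let $G$ be the star with center 1, so that we use exactly the moments of [8]. Take $a=(2,2,2)$. Give branch 2 the signs $(w_1,w_2)=(+,-)$ and branch 3 the signs $(-,+)$. The basis consists of

$$
(0,2,2),\ (1,2,2),\ (2,2,2),\ (2,0,2),\ (2,1,2),\ (0,0,2),\ (0,2,0),\ (0,2,1),\ (2,2,1).
$$

For the uniform distribution on these points our bound is the sharp value $762/9$.

The two bases of [8] with $a=(2,2,2)$ use the same signs in both branches. They have $E[R_2]=6/9$ and $E[R_2]=12/9$. The two bases with $a=(0,0,0)$ have $E[R_3]\ge96/9$, by (5.1) at the point $(2,2,2)$. The best bound of [8] is therefore $756/9$, and the new basis improves on it without using any additional moment.
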